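# Root-n Inference on a Constant Treatment Effect in Quantile Regression with Proportionally Many Arbitrary Controls

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the treatment coefficient in a quantile regression with $n$ observations and $q$ controls. The ratio $q/n$ need only stay away from one. The matrix of controls is arbitrary, and nothing is sparse. We assume that the treatment effect is constant and that the mean of the treatment is linear in the controls. Given the controls, the treatment residuals are independent of the errors, which have smooth densities and finite variances and may be heteroscedastic.

If the mean of the response is linear, the ordinary regression quantile is root-n consistent, and its law approaches a centered scale mixture of normals. The mixture can be nondegenerate. A renormalized rank-score set nevertheless has asymptotically exact coverage and root-n diameter, under either constant treatment variance or bounds on leverages and treatment means. If instead the conditional quantile is linear and $q=o(n)$, the estimator is asymptotically normal with the oracle variance.

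For constant treatment variance, we also give a new wild bootstrap. It is consistent in the second setting, and in the first once the kink of the loss is rounded over a width much larger than $1/n$. The usual wild residual bootstrap can fail when $q=n/3$.

*Key words and phrases:* Many controls, projection score, quantile regression, regression rank scores, wild bootstrap.

## 1. Introduction

Quantile regression (Koenker and Bassett (1978)) is often used to estimate the effect of one treatment while adjusting for many controls. With strata, fixed effects and interactions, the controls may number a sizable fraction of the sample. Their coefficients need not be sparse, and their design matrix need not resemble a Gaussian one. We ask whether the treatment coefficient still supports root-n inference in this situation.

The study of robust regression in growing dimension goes back to Huber (1973). For the check loss, the normality results of Welsh (1989) and He and Shao (2000) require $q^3/n\to0$, up to logarithms. He et al. (2023) weakened this condition by smoothing the loss, but their range remains far below $n$.

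A second line of work assumes sparsity; see Belloni, Chernozhukov and Kato (2019), Giessing and Wang (2023), and Yan, Wang and Zhang (2023). Cheng et al. (2022) built a score from the *unweighted* residual $x-H_0z$ of the treatment on the controls. They combined it with the wild bootstrap of Feng, He and Hu (2011), so that no density has to be estimated. They need sparsity of order $o\{n^{1/4}(\log q)^{-1/2}\}$ in both regressions. They also need the residual to stay nearly orthogonal to the controls after weighting by the error density.

When $q$ is proportional to $n$, least squares inference with general controls was developed by Cattaneo, Jansson and Newey (2018). For other losses, El Karoui et al. (2013), Donoho and Montanari (2016), and Thrampoulidis, Abbasi and Hassibi (2018) treated Gaussian designs. The closest results to ours are those of Bellec, Shen and Zhang (2022) and Lei, Bickel and El Karoui (2018). The former proved coordinatewise normality for Gaussian designs and losses with a Lipschitz derivative. The latter allowed fixed designs subject to regularity conditions, but required a smooth, strongly convex loss.

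We show that the residual used by Cheng et al. (2022) can supply all the randomness that the design needs. If it is independent of the errors, the controls can be arbitrary and the check loss can be left unchanged. To our knowledge, this gives the first limit theorem for a regression quantile with proportionally many arbitrary controls. It also gives oracle normality throughout the range $q=o(n)$. Several of the papers above let the error law depend on the treatment, and we do not. Example 3 shows that some such restriction is unavoidable for this estimator.

Several ingredients are borrowed. Basing a test on the randomness of the treatment follows Robins, Mark and Newey (1992) and Rosenbaum (2002). Reading the law of an estimator from a monotone score is the device of Hodges and Lehmann (1963). Lemma 1 is an approximate form of Tweedie's formula (Efron (2011)). The variance identity in Lemma 5 is a non-Gaussian relative of the second-order Stein formula of Bellec and Zhang (2021).

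Section 2 introduces the score, and Section 3 states the limit theorems. Section 4 constructs confidence sets and the bootstrap. Section 5 gives examples, and Section 6 concludes. The proofs are in the Supplementary Material at the end.

## 2. Profiled Projection Score Estimation

We observe $(y_i,x_i,z_i)\in\mathbb R\times\mathbb R\times\mathbb R^q$, for $i=1,\dots,n$, with

$$y_i=x_i\beta_0+z_i'\eta_0+\varepsilon_i,\qquad x_i=H_0z_i+v_i. \tag{2.1}$$

All statements are conditional on the matrix $Z$ with rows $z_i'$, and all quantities may change with $n$. Except in Theorem 2(b), redundant columns are removed, so that $q=\operatorname{rank}Z$.

Fix $\tau\in(0,1)$, and put $\psi(u)=\tau-I(u<0)$. For $0\le\mu\le1$, define

$$\rho_\mu(u)=\max_{\tau-1\le a\le\tau}\,(au-\mu a^2/2).$$

Thus $\rho_0$ is the check loss, and $\rho_\mu$ rounds its kink over an interval of length $\mu$. Let $(\hat\beta,\hat\eta)$ be any measurable minimizer of

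$$\sum_{i=1}^n\rho_\mu(y_i-x_i\beta-z_i'\eta). \tag{2.2}$$

The case $\mu=0$ is the ordinary regression quantile.

Profiling out $\eta$ and using duality gives the convex function

$$F(u)=\min_\eta\sum_i\rho_\mu(u_i-z_i'\eta)=\max\{a'u-\mu\|a\|^2/2:\ Z'a=0,\ a\in[\tau-1,\tau]^n\}. \tag{2.3}$$

Let $a(u)$ be a measurable maximizer. It is a subgradient of $F$, and it is the gradient at almost every $u$. For $\mu=0$, it is the vector of centered regression rank scores. Adding the optimality conditions at two points gives

$$\{a(u)-a(\tilde u)\}'(u-\tilde u)\ge\mu\|a(u)-a(\tilde u)\|^2. \tag{2.4}$$

Because $Z'a=0$, we have $x'a=v'a$. Profiling therefore produces the projection score with the true $H_0$, although $H_0$ is never estimated. The variable $\hat t=\sqrt n(\hat\beta-\beta_0)$ minimizes $t\mapsto F(\varepsilon-tv/\sqrt n)$, whose negative slope is the nonincreasing function

$$G(t)=n^{-1/2}\,v'a(\varepsilon-tv/\sqrt n). \tag{2.5}$$

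The map $a$ can be very irregular. We avoid expanding it by conditioning on its argument. Given $\varepsilon-tv/\sqrt n$, the $v_i$ are still independent, with slightly shifted means, and $G(t)$ is linear in them.

## 3. Asymptotic Properties

We use the following assumptions, for a fixed $K>1$.

(A1) The variables $\varepsilon_1,\dots,\varepsilon_n,v_1,\dots,v_n$ are independent. Moreover, $Ev_i=0$, $\omega_i^2=Ev_i^2\ge1/K$, and $Ev_i^4\le K$.

(A2) Each $\varepsilon_i$ has a positive, twice continuously differentiable density $f_i$, and $E\varepsilon_i^2\le K$. The score $\ell_i=-f_i'/f_i$ satisfies $|\ell_i'|\le K$.

(A3) $q\le(1-1/K)n$.

(A4) The vector $E\varepsilon$ lies in the column space of $Z$.

(A4′) $P(\varepsilon_i\le0)=\tau$ for every $i$.

Assumption (A1) allows binary treatments assigned independently within strata, as well as jointly normal $(x,z)$. It makes the population version of the orthogonality condition of Cheng et al. (2022) exact. Assumption (A2) covers normal, logistic and finite-variance Student errors, and finite normal mixtures. The shape and scale may vary with $i$.

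Assumption (A4) says that the conditional mean is linear. It holds for identically distributed errors with an intercept, for errors symmetric about zero, and whenever all conditional quantiles are linear in $z$. Assumption (A4′) is the usual model at the single level $\tau$.

Below, $c$ and $C$ denote positive constants that depend only on $(K,\tau)$. In particular, they do not depend on $Z$. Define

$$\sigma^2(u)=\frac1n\sum_i\omega_i^2a_i(u)^2,\qquad \kappa(u)=\frac1n\sum_i\omega_i^2\ell_i(u_i)a_i(u),$$

and write $\sigma=\sigma(\varepsilon)$ and $\kappa=\kappa(\varepsilon)$.

**Theorem 1.** *Let $\mu=0$, and suppose that (A1)–(A3) hold.*

*(a) For every $t$,*

$$\Big|P\{\sqrt n(\hat\beta-\beta_0)\le t\}-E\,\Phi(t\kappa/\sigma)\Big|\le\frac{C(1+t^2)}{\sqrt n}. \tag{3.1}$$

*(b) If (A4) also holds, then $P(c\le\kappa/\sigma\le C)\ge1-Cn^{-1/4}$, and the left side of (3.1) is at most $Cn^{-1/4}$ for all $t$. In particular, $\hat\beta-\beta_0=O_p(n^{-1/2})$, uniformly over $Z$.*

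Thus no first-order bias appears, even when the control coefficients cannot be estimated consistently. The scale $\sigma/\kappa$ can remain random in the limit (Example 1). With fewer controls, it reduces to the oracle value. Put

$$Q=\frac1n\sum_i\omega_i^2f_i(0),\qquad D=\frac{\tau(1-\tau)}n\sum_i\omega_i^2.$$

**Theorem 2.** *Let $\mu=0$, and suppose that (A1), (A2) and (A4′) hold.*

*(a) If $q=o(n)$, then*

$$\sqrt n(\hat\beta-\beta_0)=\frac1{Q\sqrt n}\sum_iv_i\psi(\varepsilon_i)+o_p(1),\qquad \frac{Q\sqrt n(\hat\beta-\beta_0)}{\sqrt D}\xrightarrow{L}N(0,1). \tag{3.2}$$

*(b) Let $q$ be arbitrary. Add to (2.2) a finite, nonnegative convex penalty $\mathcal P(\eta)$ such that $\mathcal P(\eta+tH_0')=\mathcal P(\eta)$ for all $t$, and suppose that the minima are attained. Let $\bar\eta$ minimize the penalized criterion at $\beta=\beta_0$. Then (3.2) holds for the penalized estimator, provided that*

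$$\frac1n\sum_i\min\{|z_i'(\bar\eta-\eta_0)|,1\}\xrightarrow{p}0. \tag{3.3}$$

Part (b) applies, for instance, to a randomized treatment with an unpenalized intercept and a Lasso penalty on the controls. Consistency of the fit at any rate is then enough, without debiasing or sample splitting.

## 4. Confidence Sets and a Wild Bootstrap

Let $M$ be the projection onto the orthogonal complement of the columns of $Z$. We estimate the treatment variances under either of two conditions.

(V1) All $\omega_i$ equal $\omega$. Set $\hat\omega_i^2=\hat\omega^2=\|Mx\|^2/(n-q)$.

(V2) $M_{ii}\ge1/K$ and $|H_0z_i|\le K$ for all $i$. Set $\hat\omega_i^2=x_i(Mx)_i/M_{ii}$.

The second choice is the leave-out estimator of Kline, Saggio and Sølvsten (2020). With $z_\alpha^*=\Phi^{-1}(1-\alpha/2)$, define

$$\mathcal C=\Big\{b:\ \{x'a(y-xb)\}^2\le(z_\alpha^*)^2\sum_i\hat\omega_i^2\,a_i(y-xb)^2\Big\}.$$

This inverts the rank-score test of Gutenbrunner et al. (1993), with a different normalization. Under (V1), for example, the classical $\tau(1-\tau)\|Mx\|^2$ is replaced by $\|a\|^2\|Mx\|^2/(n-q)$.

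**Theorem 3.** *Suppose that (A1)–(A4) hold, together with (V1) or (V2). For any $\mu\in[0,1]$, including $\mu=0$, we have $P(\beta_0\in\mathcal C)\to1-\alpha$, and the diameter of $\mathcal C$ is $O_p(n^{-1/2})$.*

Coverage follows from the randomization argument credited in Section 1. The new part is the diameter bound for every design.

Resampling fitted residuals is unreliable in this range. El Karoui and Purdom (2018) showed this for the residual bootstrap, and Example 2 shows it for the wild bootstrap. We therefore leave the errors alone and use the wild weights as a placebo treatment.

(B1) Compute $\hat\beta$ from (2.2) and $\hat\omega$ from (V1).

(B2) Independently of the data, draw independent signs $\zeta_i=\pm1$ with equal probabilities.

(B3) Fit (2.2) with response $y-x\hat\beta$, treatment $\hat\omega\zeta$, and the same controls. Call the treatment coefficient $b^*$.

Let $P^*$ denote probability over the signs, and let $c^*_\alpha$ be the $1-\alpha$ quantile of $|b^*|$ under $P^*$.

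**Theorem 4.** *(a) Suppose that (A1)–(A4) hold and that $n\mu\to\infty$. Then, with $S=\sigma/\kappa$,*

$$\sqrt n(\hat\beta-\beta_0)=\frac1{\kappa\sqrt n}\sum_iv_ia_i(\varepsilon)+o_p(1),\qquad \frac{\sqrt n(\hat\beta-\beta_0)}S\xrightarrow{L}N(0,1).$$

*(b) If (V1) also holds, then*

$$\sup_t\big|P^*(\sqrt n\,b^*\le t)-\Phi(t/S)\big|\xrightarrow{p}0,\qquad P(|\hat\beta-\beta_0|\le c^*_\alpha)\to1-\alpha.$$

*(c) Under (V1) and the conditions of Theorem 2(a), the conclusions of (b) hold for $\mu=0$, with $S=\sqrt D/Q$.*

The rounding involves no bandwidth trade-off. One may take $\mu=(\log n)/n$, which changes the entire sum (2.2) by at most $(\log n)/2$.

## 5. Examples

In this section, $\mu=0$. In the first two examples, the errors are standard normal and the $x_i=v_i$ are independent random signs. Hence $\kappa=\varepsilon'a(\varepsilon)/n=F(\varepsilon)/n$.

**Example 1 (The limit need not be normal).** Let $\tau=3/4$, and let $n$ be a multiple of six. Give the first half of the sample its own intercept. On the second half, let separate controls span the orthogonal complement of $\gamma=(2,-1,-1,2,-1,-1,\dots)'$.

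By (2.3), on the second half $a=\gamma/4$ or $a=-\gamma/8$, according to the sign of $\gamma'\varepsilon$. Since $\|\gamma\|^2=n$, the variable $\sigma^2$ converges in law to $3/32+1/16$ or $3/32+1/64$, each with probability one half. Meanwhile, $\kappa$ tends to $\Phi'\{\Phi^{-1}(3/4)\}/2$. By Theorem 1, the limit is a mixture of two different normal laws, although the model is a correctly specified Gaussian linear model.

**Example 2 (The wild residual bootstrap fails).** Let $\tau=1/2$, and let the controls be indicators of groups of three. Then

$$F(u)=\tfrac14\sum|u_i-u_j|,$$

where the sum is over the $n$ within-group pairs. We obtain $\sigma^2=1/6$ and $\kappa\to p=1/(2\sqrt\pi)$. The limit law is $N(0,2\pi/3)$, whereas the oracle variance is $\pi/2$.

Consider the resampling step $y_i^*=x_i\hat\beta+z_i'\hat\eta+\zeta_i|\hat r_i|$ used by Cheng et al. (2022), where the $\hat r_i$ are the fitted residuals. Section S5 shows that refitting (2.2) to $y^*$ gives a normal limit whose standard deviation is too small by the factor $1+1/\sqrt{12}$. A nominal 95% interval thus has limiting coverage of about 87%.

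**Example 3 (Effects that vary with $\tau$).** With indicators of pairs as controls,

$$F(u)=\min(\tau,1-\tau)\sum_{\text{pairs}}|u_i-u_j|.$$

The estimator is then the same at every level $\tau$. It cannot be consistent at two levels with different treatment effects.

## 6. Conclusion

Under (A1)–(A4), the ordinary regression quantile estimates a constant treatment effect at the root-n rate, whatever the controls are. Under (V1) or (V2), its rank scores give confidence sets of that size without any density estimate.

One question remains open. When $q$ is proportional to $n$, we have proved the linear representation and bootstrap consistency only for $n\mu\to\infty$. We do not know whether they hold at $\mu=0$ for every design. Theorems 1–3 need no rounding.

## Supplementary Material

Throughout, $\delta=t/\sqrt n$, $e_i=\varepsilon_i-\delta v_i$, and $m_i=E(v_i\mid e_i)$. The pairs $(\varepsilon_i,v_i)$ are independent, so the $v_i$ are conditionally independent given $e$. We drop the index $i$ in one-dimensional calculations.

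### S1. Reverse conditioning

Write $s=\sqrt f$. Assumption (A2) implies

$$f\le C,\quad|\ell(u)|\le C(1+|u|),\quad f(u)\ge ce^{-Cu^2},\quad E\ell^4+\int|f''|+\|s'\|_2+\|s''\|_2\le C. \tag{S.1}$$

To see this, integrate $f(u+h)\ge f(u)\exp\{-\ell(u)h-Kh^2/2\}$ over $h$, which gives $fe^{\ell^2/(2K)}\le C$. By Chebyshev's inequality, some $|u_0|\le\sqrt{2K}$ has $f(u_0)\ge c$. Hence $|\ell(u_0)|\le C$, and the first three bounds follow.

Integration by parts gives $E\ell^2=E\ell'$ and $E\ell^4=3E(\ell^2\ell')$. The boundary terms are $O(f^{1/2})$ and vanish along a sequence. The last bound now follows from $f''=(\ell^2-\ell')f$, $s'=-\ell s/2$, and $s''=(\ell^2/4-\ell'/2)s$.

**Lemma 1.** *Assume (A1) and (A2), without the lower bound on $\omega_i$. For $|\delta|\le1$:*

1. *the total variation distance between the laws of $e$ and $\varepsilon$ is at most $Ct^2/\sqrt n$;*
2. *$E|m_i+\delta\omega_i^2\ell_i(e_i)|\le C\delta^2$;*
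3. *$Em_i^2\le C\delta^2$;*
4. *$E|\operatorname{Var}(v_i\mid e_i)-\omega_i^2|\le C|\delta|$.*

*Proof.* Given $v$, the density of $e$ is $p_v(u)=f(u+\delta v)$. Its marginal density is $g=E_vp_v$.

Write $\sqrt{p_v}=s+\delta vs'+R_v$, where $\|R_v\|_2\le C\delta^2v^2$. Since $Ev=0$, the triangle inequality in $L_2(v)$ gives

$$\big\|\sqrt g-\{s^2+\delta^2\omega^2(s')^2\}^{1/2}\big\|_2\le C\delta^2.$$

Also,

$$0\le\{s^2+\delta^2\omega^2(s')^2\}^{1/2}-s\le\delta^2\omega^2\ell^2s/8.$$

Hence $\|\sqrt g-s\|_2\le C\delta^2$. Squared Hellinger distances are subadditive over products, which proves part 1.

Next, $mg=E_v(vp_v)$ differs from $\delta\omega^2f'=-\delta\omega^2\ell f$ by at most $C\delta^2$ in $L_1$. Because $\ell$ is Lipschitz, $\int\ell^2(f+g)\le C$. The Cauchy–Schwarz inequality then gives $\int|\ell||f-g|\le C\delta^2$. This proves part 2.

For part 3, write $mg=E_v\{v(\sqrt{p_v}-\sqrt g)(\sqrt{p_v}+\sqrt g)\}$. Applying Cauchy–Schwarz in $v$ gives

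$$\int m^2g\le4E_v\{v^2\|\sqrt{p_v}-\sqrt g\|_2^2\}\le C\delta^2.$$

Finally,

$$E|E(v^2\mid e)-\omega^2|=\int\big|E_v\{(v^2-\omega^2)(p_v-f)\}\big|\le C|\delta|.$$

Together with part 3, this proves part 4. ∎

**Lemma 2.** *Under (A1) and (A2), for all $t$ and $0<\sigma_0\le1$,*

$$\sup_\lambda\Big|P\{G(t)\le\lambda\}-E\,\Phi\Big(\frac{\lambda+t\kappa}\sigma\Big)\Big|\le\frac{C(1+t^2)}{\sigma_0^3\sqrt n}+P(\sigma<\sigma_0).$$

*The same bound holds for $P\{G(t)<\lambda\}$. When $\sigma=0$, the integrand is read as $1/2$.*

*Proof.* We may assume that $|\delta|\le1$. Given $e$, the statistic $G(t)$ is a sum of independent variables. By Lemma 1, its conditional mean $\tilde m$ and variance $\tilde\sigma^2$ satisfy

$$E|\tilde m+t\kappa(e)|\le Ct^2/\sqrt n,\qquad E|\tilde\sigma^2-\sigma^2(e)|\le C|t|/\sqrt n.$$

Suppose that $\sigma(e)\ge\sigma_0$ and $|\tilde\sigma^2-\sigma^2(e)|\le\sigma_0^2/2$. By the Berry–Esseen theorem, the Kolmogorov distance between the conditional law of $G(t)$ and $N\{-t\kappa(e),\sigma^2(e)\}$ is at most

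$$C\sigma_0^{-3}\Big\{n^{-3/2}\sum_iE(|v_i|^3\mid e_i)+|\tilde m+t\kappa(e)|+|\tilde\sigma^2-\sigma^2(e)|\Big\}.$$

Take expectations, and use Markov's inequality for the excluded variance event. Lemma 1(1) then replaces $e$ by $\varepsilon$. ∎

### S2. Curvature for every design

Integration by parts suggests that $\kappa$ is nonnegative on average. We need a positive lower bound with high probability, and we have no concentration result for $\kappa$. The next lemma takes its place.

**Lemma 3.** *Assume (A2). Let $0\le w_i\le f_i$, where $w_i'$ is absolutely continuous and $\int|w_i''|\le C$. Put $h_i=-w_i'/f_i$. Then*

$$E\Big\{\frac1n\sum_ih_i(\varepsilon_i)a_i(\varepsilon)\Big\}_-\le Cn^{-1/4}.$$

*Proof.* It suffices to consider large $n$. Let $d=n^{-1/4}$, $R=c/d$, and $\bar w=w\,I_{[-R,R]}/4$. If $c$ is small, (S.1) gives $\bar w(u\pm d)\le f(u)/2$.

Independently for each $i$, given $\varepsilon_i=u$, set $\xi_i=\pm d$ with probability $\bar w_i(u\mp d)/f_i(u)$, and set $\xi_i=0$ otherwise. On each of the events $\xi_i=d$ and $\xi_i=-d$, the variable $\varepsilon_i-\xi_i$ has subdensity $\bar w_i$. Therefore,

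$$E(\xi_i\mid\varepsilon_i-\xi_i)=0.$$

In the other direction, $f(u)E(\xi\mid\varepsilon=u)=d\{\bar w(u-d)-\bar w(u+d)\}$. Taylor's formula in $L_1$ and the bound $\int_{|u|>R}w\le K/R^2$ give

$$E\big|E(\xi_i\mid\varepsilon_i)-d^2h_i(\varepsilon_i)/2\big|\le Cd^3.$$

By (2.4), $a(\varepsilon)'\xi\ge a(\varepsilon-\xi)'\xi$. Conditioning on $\varepsilon-\xi$ shows that the right side has second moment at most $nd^2$. Conditioning on $\varepsilon$ shows that the left side differs from $\sum_ia_i(\varepsilon)E(\xi_i\mid\varepsilon_i)$ by a variable with second moment at most $nd^2$.

After division by $nd^2/2$, the expected negative part is at most $C\{d+1/(d\sqrt n)\}$. ∎

**Lemma 4.** *Under (A1)–(A4), for every $\mu\in[0,1]$, both $\kappa$ and $\sigma$ lie in $[c,C]$ with probability at least $1-Cn^{-1/4}$.*

*Proof. Step 1: the errors are far from the span of the controls.* Some best $\ell_1$ approximation of $\varepsilon$ from the column space of $Z$ interpolates $q$ observations with linearly independent rows. Fix such a set of rows, and condition on its errors. The other $k=n-q\ge n/K$ residuals are independent, with densities bounded by $C$. Their $\ell_1$ norm is therefore at most $bn$ with probability at most

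$$(2Cbn)^k/k!\le(6CKb)^k.$$

Choose $b$ small, and take a union bound over at most $2^n$ sets. With probability at least $1-2^{-n}$, the value of (2.3) at $u=\varepsilon$ and $\mu=0$ is then at least $c_0n$, for some constant $c_0\le1$.

Multiplying the corresponding maximizer by $c_0$ shows that $F(\varepsilon)\ge c_0^2n/2=:c_1n$ for every $\mu\le1$. By (A4) and (2.3),

$$(\varepsilon-E\varepsilon)'a(\varepsilon)=\varepsilon'a(\varepsilon)\ge F(\varepsilon)\ge c_1n. \tag{S.2}$$

*Step 2: truncation.* Let $\chi$ equal one on $[-L,L]$, vanish outside $[-2L,2L]$, and be linear in between. Put

$$\phi_i(u)=(u-\nu_i)\chi(u),\qquad \nu_i=E\{\varepsilon_i\chi(\varepsilon_i)\}/E\chi(\varepsilon_i).$$

Then $E\phi_i(\varepsilon_i)=0$ and $E|\phi_i(\varepsilon_i)-\varepsilon_i+E\varepsilon_i|\le C/L$. Fix $L$ so that this bound is at most $c_1/4$. By (S.2) and Chebyshev's inequality, with probability at least $1-C/n$,

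$$\frac1n\sum_i\phi_i(\varepsilon_i)a_i(\varepsilon)\ge c_1/2. \tag{S.3}$$

*Step 3: comparison.* The function $\Gamma_i(u)=\int_u^\infty\phi_if_i$ is bounded and vanishes outside $[-2L,2L]$. By (S.1), $|\Gamma_i|\le C_1f_i$ and $\int|\Gamma_i''|\le C$. Set $c_2=1/(KC_1)$, and apply Lemma 3 with

$$w_i=\frac{\omega_i^2f_i-c_2\Gamma_i}{2\sqrt K},\qquad h_i=\frac{\omega_i^2\ell_i-c_2\phi_i}{2\sqrt K}.$$

Together with (S.3), this gives $\kappa\ge c_1c_2/4$ with probability at least $1-Cn^{-1/4}$.

Finally, $\sigma\le C$ and $\kappa\le\sigma\{n^{-1}\sum_i\omega_i^2\ell_i(\varepsilon_i)^2\}^{1/2}$. The last factor is at most $C$ with probability at least $1-C/n$. The remaining bounds follow. ∎

### S3. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Almost surely, no vector in the column space of $Z$ agrees with $\varepsilon$ in more than $q$ coordinates. At a nonzero residual, $a_i$ equals $\tau$ or $\tau-1$. Hence $\sigma\ge\min(\tau,1-\tau)/K$ almost surely.

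For fixed $t$, the function $F$ is almost surely differentiable at $e$. Convexity then gives

$$P\{G(t)<0\}\le P(\hat t\le t)\le P\{G(t)\le0\}.$$

Part (a) follows from Lemma 2.

The first claim of (b) follows from Lemma 4. Let $t_n=C'\sqrt{\log n}$, with $C'$ large. For $|t|\le t_n$, use part (a). For $t\ge t_n$, Lemma 4 gives $E\Phi(t\kappa/\sigma)\ge1-Cn^{-1/4}$. Part (a) at $t_n$ gives the same bound for $P(\hat t\le t)$. Negative $t$ is handled in the same way. ∎

*Proof of Theorem 3.* Condition on $\varepsilon$. At $b=\beta_0$, the vector $a$ is then fixed. By Lemma 4 and the Berry–Esseen theorem, $G(0)/\sigma$ converges in law to $N(0,1)$.

For a fixed matrix $A$, (A1) gives $\operatorname{Var}(v'Av)\le C\|A\|_F^2$. Under (V1), this yields $\hat\omega^2-\omega^2=o_p(1)$. Under (V2), let $W=\operatorname{diag}(a_i^2/M_{ii})$. Then

$$\sum_i\hat\omega_i^2a_i^2=(Ex)'WMv+v'WMv$$

has conditional mean $n\sigma^2$ and conditional variance at most $Cn$. In either case, the coverage statement follows.

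Uniformly in $b$, we have $n^{-1}\sum_i\hat\omega_i^2a_i(y-xb)^2\le n^{-1}\sum_i|\hat\omega_i^2|=O_p(1)$. For fixed $\lambda>0$, Lemmas 2 and 4 show that

$$\lim_{T\to\infty}\liminf_{n\to\infty}P\{G(T)<-\lambda,\ G(-T)>\lambda\}=1.$$

Since the score is monotone, $\sup_{b\in\mathcal C}\sqrt n|b-\beta_0|=O_p(1)$. ∎

### S4. Proofs of Theorems 2 and 4

**Lemma 5.** *Assume (A1) and (A2), without the lower bound on $\omega_i$. Suppose that one of the following holds.*

*(I) $n\mu\to\infty$. Put $\bar a_i=a_i(\varepsilon)$ and $k_i=\ell_i(\varepsilon_i)a_i(\varepsilon)$.*

*(II) $\|a(\varepsilon)-\psi(\varepsilon)\|^2=o_p(n)$, where $\psi$ acts coordinatewise. Put $\bar a_i=\psi(\varepsilon_i)$ and $k_i=f_i(0)$.*

*Then*

$$F(\varepsilon-v/\sqrt n)-F(\varepsilon)=-\frac1{\sqrt n}\sum_iv_i\bar a_i+\frac1{2n}\sum_i\omega_i^2k_i+o_p(1).$$

*Proof.* The left side equals $-\int_0^1G(t)\,dt$. It therefore suffices to show that, uniformly in $0\le t\le1$,

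$$E\Big|G(t)-n^{-1/2}\sum_iv_i\bar a_i+\frac tn\sum_i\omega_i^2k_i\Big|\to0. \tag{S.4}$$

Write $\tilde v_i=v_i-m_i$.

*Case (II).* Let $r=a(e)-\psi(e)$, so that $|r_i|\le1$. By Lemma 1(1), $E\|r\|^2=o(n)$. Conditioning on $e$ gives

$$E(n^{-1/2}\tilde v'r)^2=n^{-1}\sum_iE(\tilde v_i^2r_i^2)\le C(E\|r\|^2/n)^{1/2}\to0.$$

By Lemma 1(3), $E\|m\|^2\le C$, so $E|n^{-1/2}m'r|\to0$. Thus $G(t)$ differs from $n^{-1/2}\sum_iv_i\psi(e_i)$ by $o(1)$ in $L_1$.

The sum of independent terms $n^{-1/2}\sum_iv_i\{\psi(e_i)-\psi(\varepsilon_i)\}$ has mean $-tQ+O(n^{-1/2})$ and variance $O(n^{-1/2})$. This proves (S.4).

*Case (I).* We have $EG(0)=0$ and $|EG(t)|\le n^{-1/2}\sum_iE|m_i|\le C$. Hence (2.4) gives

$$n^{-1}E\|a(e)-a(\varepsilon)\|^2\le C/(n\mu)\to0. \tag{S.5}$$

Since the $\ell_i$ are Lipschitz, it follows that $E|\kappa(e)-\kappa|\to0$. Set

$$A=n^{-1/2}v'a(\varepsilon),\qquad B=n^{-1/2}\tilde v'a(e).$$

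By Lemma 1(2), $G(t)=B-t\kappa(e)+o(1)$ in $L_1$. It remains to prove that $E(A-B)^2\to0$.

Let $\varepsilon^j$ be $\varepsilon$ with its $j$th coordinate replaced by $e_j$. Let $e^i$ be $e$ with its $i$th coordinate replaced by $\varepsilon_i$. Define the vectors

$$U^j=a(\varepsilon)-a(\varepsilon^j),\qquad V^i=a(e)-a(e^i).$$

For $i\ne j$,

$$E\{v_i\tilde v_ja_i(\varepsilon)a_j(e)\}=E(v_i\tilde v_jU^j_iV^i_j).$$

Indeed, $v_ia_i(\varepsilon^j)a_j(e)$ depends on the $j$th pair only through $e_j$, and $E(\tilde v_j\mid e_j)=0$. Likewise, $\tilde v_jU_i^ja_j(e^i)$ depends on the $i$th pair only through $\varepsilon_i$, and $E(v_i\mid\varepsilon_i)=0$.

The expansions of $EA^2$ and $EB^2$ have no cross terms. Consequently,

$$E(A-B)^2=\frac1n\sum_iE\{v_ia_i(\varepsilon)-\tilde v_ia_i(e)\}^2-\frac2n\sum_{i\ne j}E(v_i\tilde v_jU^j_iV^i_j).$$

The first term tends to zero by (S.5), Lemma 1(3), and the fourth-moment bound. The absolute value of the second is at most

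$$2\Big\{\frac1n\sum_jE\tilde v_j^2\|U^j\|^2\Big\}^{1/2}\Big\{\frac1n\sum_iEv_i^2\|V^i\|^2\Big\}^{1/2}. \tag{S.6}$$

By (2.4), $\|U^j\|^2\le\mu^{-1}|\delta v_j||U_j^j|$. The function $a_j$ is nondecreasing in its $j$th argument, and its range has length at most one. Integrating over $\varepsilon_j$ alone therefore bounds the conditional mean of $|U_j^j|$ by $C|\delta v_j|$. Thus

$$Ev_j^2\|U^j\|^2\le C\delta^2/\mu,$$

and the same argument applies to $Ev_i^2\|V^i\|^2$. Finally,

$$Em_j^2\|U^j\|^2\le\frac{|\delta|}\mu E(m_j^2|v_j|)\le\frac{|\delta|}\mu(Em_j^2)^{1/2}(Ev_j^4)^{1/2}\le\frac{C\delta^2}\mu.$$

Hence (S.6) is at most $C/(n\mu)$, which tends to zero. ∎

We use the convexity lemma of Pollard (1991) in the following form. Suppose that convex random functions differ, at each fixed point, by $o_p(1)$ from quadratics with $O_p(1)$ coefficients. Then the difference is $o_p(1)$ uniformly on compact sets. If the Hessians are also bounded below with probability tending to one, the minimizers differ by $o_p(1)$. The proof is a deterministic comparison on a finite grid, so the coefficients may be random.

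*Proof of Theorem 2.* In part (b), redefine

$$F(u)=\inf_\eta\Big[\sum_i\rho_0\{u_i-z_i'(\eta-\eta_0)\}+\mathcal P(\eta)\Big].$$

This function is convex, its subgradients lie in $[\tau-1,\tau]^n$, and $\hat t$ minimizes $F(\varepsilon-tv/\sqrt n)$. Case (II) of Lemma 5 uses nothing else about $F$.

In either part, let $\bar\theta=Z(\bar\eta-\eta_0)$, where $\bar\eta$ is the fit at $\beta=\beta_0$. Then $a_i(\varepsilon)\in\partial\rho_0(\varepsilon_i-\bar\theta_i)$, so $a_i(\varepsilon)=\psi(\varepsilon_i)$ unless $|\varepsilon_i|\le|\bar\theta_i|$. Since the densities are bounded, (3.3) implies condition (II).

Apply Lemma 5 to $tv$ for each fixed $t$. Because $Q\ge c$, the convexity lemma and Lyapunov's theorem give (3.2).

It remains to verify (3.3) in part (a). Let $\Lambda(\theta)=\sum_i\rho_0(\varepsilon_i-\theta_i)$. Since $\Lambda(\bar\theta)\le\Lambda(0)$, with probability tending to one $\bar\theta$ belongs to

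$$\Theta=\{\theta\in\operatorname{col}Z:\|\theta\|_1\le Cn\}.$$

For fixed $\gamma>0$, this set has a $\gamma n$-net in $\ell_1$ with at most $(1+2C/\gamma)^q=\exp\{o(n)\}$ points. The function $\Lambda$ is 1-Lipschitz in $\ell_1$, in both $\theta$ and $\varepsilon$. Clipping the errors at $\pm1/\gamma$ therefore changes it uniformly by an amount with mean at most $K\gamma n$. After clipping, each summand has range at most $2/\gamma$.

Apply Hoeffding's inequality and a union bound over the net, and then let $\gamma\downarrow0$. This gives $\sup_\Theta|\Lambda-E\Lambda|=o_p(n)$. By (A4′) and (S.1),

$$E\Lambda(\theta)-E\Lambda(0)\ge c\sum_i\min(\theta_i^2,1).$$

Condition (3.3) follows. ∎

*Proof of Theorem 4.* Apply Lemma 5(I) to $tv$. Lemma 4 and the convexity lemma give the representation in (a). Normality follows from the Berry–Esseen theorem, conditionally on $\varepsilon$.

For (b), apply Lemma 5(I) to $t_1v+t_2\omega\zeta$. With $A=n^{-1/2}v'a(\varepsilon)$ and $A^*=n^{-1/2}\omega\zeta'a(\varepsilon)$, we obtain

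$$F\Big(\varepsilon-\frac{t_1v+t_2\omega\zeta}{\sqrt n}\Big)-F(\varepsilon)=-t_1A-t_2A^*+\frac\kappa2(t_1^2+t_2^2)+o_p(1).$$

By convexity, this holds uniformly on compact sets, so we may set $t_1=\hat t=O_p(1)$. The minimizer over $t_2$ is then $\sqrt n\,b^*\hat\omega/\omega$. Therefore $\sqrt n\,b^*=A^*/\kappa+o_p(1)$ under the joint law of the data and the signs.

Given the data, $A^*/\sigma$ is asymptotically standard normal. This proves the first claim of (b). It also gives $\sqrt n\,c_\alpha^*/S\to z_\alpha^*$ in probability, and coverage follows from (a).

Part (c) is proved in the same way, using Lemma 5(II) and the fact that $n^{-1}\sum_i\psi(\varepsilon_i)^2\to\tau(1-\tau)$ in probability. ∎

### S5. Proof of the claim in Example 2

Let $r_i(h)$ be $\varepsilon_i-hv_i/\sqrt n$ minus the median of these quantities in its group. Then $\hat r_i=r_i(\hat t)$. For a within-group pair, put

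$$u_{ij}(h)=\zeta_i|r_i(h)|-\zeta_j|r_j(h)|,\qquad d_{ij}=(v_i-v_j)/\sqrt n.$$

We first find the density of $u_{ij}(0)$ at zero. The two spacings $(D_1,D_2)$ of three standard normal variables have density

$$(\sqrt3/\pi)\exp\{-(d_1^2+d_1d_2+d_2^2)/3\},\qquad d_1,d_2>0.$$

The three differences in a group are $\pm D_1$, $\pm D_2$ and $\pm D_1\pm D_2$. Their densities at zero are $3p/2$, $3p/2$ and $\sqrt3p/2$. By exchangeability, $u_{ij}(0)$ has density $p^*=p(1+1/\sqrt{12})$ at zero.

Up to a constant, the bootstrap criterion is $-tA^*+R(t,\hat t)$, where

$$A^*=\tfrac14\sum d_{ij}\operatorname{sgn}u_{ij}(0),$$

$$R(t,h)=\tfrac14\sum\big\{|u_{ij}(h)-td_{ij}|-|u_{ij}(h)|+td_{ij}\operatorname{sgn}u_{ij}(0)\big\}.$$

For bounded $(t,h)$, each summand of $R$ is $O(n^{-1/2})$ and has Lipschitz constant $O(n^{-1/2})$. It vanishes unless $|u_{ij}(0)|=O(n^{-1/2})$. Hence $R$ has variance $O(n^{-1/2})$ and Lipschitz constant $O_p(1)$.

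Given $v$, the density of $u_{ij}(h)$ is symmetric, and it is jointly continuous in its argument and in the shift $hv/\sqrt n$. Since $Ed_{ij}^2=2/n$, we get $ER(t,h)\to p^*t^2/2$. Thus $R(t,h)\to p^*t^2/2$ in probability, uniformly on compact sets.

Given the data, $A^*=n^{-1/2}v'a\{\zeta|r(0)|\}$ is a sum of independent symmetric group terms of order $n^{-1/2}$. Its conditional variance tends to $1/6$ by the law of large numbers. By the convexity lemma, the bootstrap limit is $N\{0,1/(6p^{*2})\}$, whereas the true limit is $N\{0,1/(6p^2)\}$. ∎
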